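\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cvAlg}{\textsc{TreeCV}\xspace}
\newcommand{\Lrn}{\mathcal{L}}
\newcommand{\ceiling}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\title{A Short Analysis of Fast Cross-Validation\\ for Incremental Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation with $k$ folds normally costs about $k$ training runs. Joulani, Gy\"orgy and Szepesv\'ari showed that for incremental learners their algorithm \cvAlg reduces this factor to $O(\log k)$. Their proof bounds the solution of a recurrence by a strengthened induction. We give a direct proof that follows a single data point: the calls that train on it are the steps of a binary search for its fold, so there are at most $\ceiling{\log_2 k}$ of them. The argument needs no recurrence, gives a slightly smaller bound, and allows folds of arbitrary sizes.
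\end{abstract}

\section{Introduction}
\label{sec:intro}
In $k$-fold cross-validation ($k$-CV), a learning algorithm is assessed by splitting the data into $k$ parts and testing, on each part, a model that was trained on the rest. When these models are trained separately, every data point is processed $k-1$ times. For leave-one-out CV, this turns a linear-time learner into a quadratic-time computation.

\citet{JGS15} avoid most of the repetition when the learner is incremental, that is, able to add data to an existing model. Their method, \cvAlg, shares partially trained models between folds. Their main theorem (Theorem~3 of their paper) bounds its running time on $n$ points, divided into $k$ equal folds, by
\begin{equation}
\label{eq:original}
n(1+c)\,t_u^*\log_2(2k)+(k-1)t_c+kt_\ell .
\end{equation}
Here $t_u^*$ is the largest cost of learning one point, $c$ is the relative cost of saving a model, $t_c$ is the overhead of a call, and $t_\ell$ is the cost of a test.

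In this paper we prove \eqref{eq:original} by counting how often one data point is learned. Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:tree} recalls the algorithm. The proof, which relies on no outside result, is in Section~\ref{sec:time}. Section~\ref{sec:tight}, which the proof does not use, shows that the same count also gives a nearly matching lower bound.

\subsection{Related Work}
Fast CV methods often depend on a special ability of the learner. For example, \citet{CP01} remove points from a trained support vector machine, and \citet{Izb13} merges models trained on separate data. \cvAlg only copies models and adds data to them.

The original proof of \eqref{eq:original} first bounds the work $t(j)$ done by a call with $j$ held-out folds by $aj+t_c$, where $a=(1+c)nt_u^*/k$. It then sets up the recurrence $T(j)=T(\floor{j/2})+T(\ceiling{j/2})+t(j)$. To absorb the rounding, it proves the stronger claim
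\[
T(j)\le aj\bigl(\log_2(j-1)+1\bigr)+(j-1)t_c+jt_\ell
\]
by induction, treating $j=2,3$ separately. One could instead quote the solution of the mergesort recurrence \citep{Knu98}, or the general theory of such recurrences due to \citet{HJT17}, but this leaves the calculation to the reference. Both routes use equal folds, so that the cost of a call depends only on $j$. Our proof has none of these steps.

Closest to our argument are two remarks of \citet{JGS15} themselves. They add up the work level by level in an idealized case (linear costs and $k$ a power of two). They also note, when discussing communication costs, that a fold is used once per level. These remarks can be developed into a full proof by the textbook recursion-tree method \citep{CLRS09}: one shows that the calls on each level hold out disjoint sets, sums their costs, and bounds the height of the tree under repeated rounding. We count the same operations by data point instead of by level. Only one path of the tree then has to be examined, and we follow on it a quantity that at least halves whichever way the midpoint is rounded.

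The ingredients are classical. Charging an element each time the set containing it doubles or halves is the usual analysis of weighted union \citep{CLRS09}, and the halving step is that of binary search \citep{Knu98}. Our contribution is the observation that these suffice for the full theorem.

\section{Problem Definition}
\label{sec:problem}
A dataset $Z=\{z_1,\ldots,z_n\}$ is partitioned into nonempty \emph{chunks} $Z_1,\ldots,Z_k$, whose sizes may differ. Points with different indices are regarded as distinct. An \emph{incremental learning algorithm} $\Lrn$ takes a model $f$ and a batch $B\subseteq Z$ and returns an updated model $\Lrn(f,B)$. Training starts from the empty model $\emptyset$.

Write $R_i(f)$ for the average loss of a model $f$ on $Z_i$, under any loss function. The $k$-CV estimate is
\[
R_{k\textnormal{-CV}}=\frac1k\sum_{i=1}^k R_i(f_i),
\qquad f_i=\Lrn(\emptyset,Z\setminus Z_i).
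\]

\section{Recursive Cross-Validation}
\label{sec:tree}
Algorithm~\ref{alg:tree} is the procedure of \citet{JGS15}. The initial call is $\cvAlg(1,k,\emptyset)$, and its output is denoted by $\hat R_{k\textnormal{-CV}}$. We name a call by its indices $(s,e)$, and say that it \emph{splits} if $s<e$.

\begin{algorithm}[ht]
\caption{$\cvAlg(s,e,f)$}
\label{alg:tree}
\begin{algorithmic}
\IF{$s=e$}
\STATE \textbf{return} $R_s(f)/k$
\ENDIF
\STATE $m\gets\floor{(s+e)/2}$
\STATE $r_1\gets\cvAlg\bigl(s,\,m,\,\Lrn(f,Z_{m+1}\cup\cdots\cup Z_e)\bigr)$
\STATE $r_2\gets\cvAlg\bigl(m+1,\,e,\,\Lrn(f,Z_s\cup\cdots\cup Z_m)\bigr)$
\STATE \textbf{return} $r_1+r_2$
\end{algorithmic}
\end{algorithm}

Each update adds the chunks whose indices leave the interval. Hence the model received by the call $(s,e)$ has learned each chunk outside $Z_s,\ldots,Z_e$ once, and nothing else. Both updates in a call start from $f$, so $f$ has to be copied or restored.

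\subsection{Accuracy of \cvAlg}
For context, we recall why the output approximates $R_{k\textnormal{-CV}}$. Suppose every chunk has $b$ points. The learner is \emph{$g$-incrementally stable} if presenting $n-b$ training points in several batches, rather than in one, changes the average loss on $b$ test points by at most $g(n-b,b)$. The call $(i,i)$ tests a model that has learned $Z\setminus Z_i$ in batches, so averaging over $i$ gives $|\hat R_{k\textnormal{-CV}}-R_{k\textnormal{-CV}}|\le g(n-b,b)$ for such a learner. The statement and this argument are from \citet[Theorem~1]{JGS15}. Stability plays no role in the running time.

\section{Complexity Analysis}
We first bound the running time of \cvAlg, and then show that little is lost in the bound.

\subsection{Running Time}
\label{sec:time}
We use the cost model of \citet{JGS15}. The total running time $T(k)$ is the sum of the following costs:
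\begin{itemize}
\item an update that adds $l\ge1$ points to a model trained on $q\le n-l$ points costs $t_u(q,l)\ge0$ for learning, plus $t_s(q,l)\ge0$ for copying or restoring the model;
\item a call that splits has a further overhead of $t_c\ge0$;
\item a call that does not split costs $t_\ell$ (for unequal chunks, at most $t_\ell$).
\end{itemize}
We also make their two assumptions. Batching does not slow the learner down,
\begin{equation}
\label{eq:batch}
t_u(q,l)\le\sum_{p=q}^{q+l-1}t_u(p,1),
\end{equation}
and for some constant $c\ge0$,
\begin{equation}
\label{eq:save}
t_s(q,l)\le c\,t_u(q,l).
\end{equation}

To see the idea, take $k=7$ and a point of $Z_3$. It is passed to the learner by the calls $(1,7)$, $(1,4)$ and $(3,4)$. These are the intervals that a binary search for the index $3$ bisects, and their lengths $e-s$ are $6$, $3$ and $1$. The general case is the same.

\begin{theorem}
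\label{thm:main}
Suppose that \eqref{eq:batch} and \eqref{eq:save} hold, and let $t_u^*=\max_{0\le p<n}t_u(p,1)$. Then, for chunks of any sizes,
\[
T(k)\le n(1+c)\,t_u^*\ceiling{\log_2 k}+(k-1)t_c+kt_\ell .
\]
Since $\ceiling{\log_2k}<\log_2(2k)$, this implies the bound \eqref{eq:original}.
\end{theorem}

\begin{proof}
A point of $Z_i$ is passed to $\Lrn$ once by each splitting call with $s\le i\le e$, and by no other call. These calls form a path from $(1,k)$, because $i$ lies in just one of $[s,m]$ and $[m+1,e]$. Each step of the path at least halves $e-s$, because $m\le(s+e)/2\le m+1$. If the path has a $d$th call, that call therefore satisfies
\[
1\le e-s<k/2^{d-1},
\]
so $d\le\ceiling{\log_2k}$. Thus each of the $n$ points is passed to $\Lrn$ at most $\ceiling{\log_2k}$ times.

By \eqref{eq:batch} and \eqref{eq:save}, an update costs at most $(1+c)t_u^*$ per point passed, which gives the first term. The other two terms pay for the $k-1$ splits that cut $\{1,\ldots,k\}$ into singletons and for the $k$ tests.
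\end{proof}

The same path bounds the memory. When $Z_i$ is tested in a sequential run, the unfinished splitting calls are exactly those on the path. So at most $\ceiling{\log_2k}$ models have to be kept besides the current one.

For linear-time learners, substitution gives the comparison with a single training run made in Corollary~4 of \citet{JGS15}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, suppose that training once on all of $Z$ takes time $T_{\Lrn}=nt_u^*$. Then
\[
T(k)\le(1+c)\,T_{\Lrn}\ceiling{\log_2k}+(k-1)t_c+kt_\ell .
\]
\end{corollary}

\subsection{Tightness of the Bound}
\label{sec:tight}
Counting by data point also limits what any other way of sharing models can achieve. A \emph{training tree} is a finite rooted tree with leaves $1,\ldots,k$ and a batch on each edge, such that the batches on the path from the root to leaf $i$ have union $Z\setminus Z_i$. Any method that builds the $k$ models from $\emptyset$ by copying and updating defines such a tree, once unused models are discarded. (Methods that merge models or remove data are not covered.) Similar trees, with different costs, are studied in tensor decomposition \citep{Cha17}. The next proof ends with the standard argument for Kraft's inequality and the entropy bound \citep{CT06}.

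\begin{theorem}
If every chunk has $b=n/k$ points, then the batch sizes in any training tree add up to at least $n\log_2k$.
\end{theorem}

\begin{proof}
Let $P_i$ be the path from the root to leaf $i$, and let $d_i$ be the number of edges branching off $P_i$. Each such edge, together with everything below it, forms a branch containing a leaf $j\ne i$. Leaf $j$ needs all of $Z_i$ and $P_i$ supplies none of it, so the batches of the branch contain all of $Z_i$. The $d_i$ branches share no edges, so every point of $Z_i$ occurs in at least $d_i$ batches. The total size is thus at least $b\sum_i d_i=n\bar d$, where $\bar d$ is the mean of the $d_i$.

Now walk down from the root, choosing a child uniformly at each step. Among $r$ children, a given one is chosen with probability $1/r\ge2^{-(r-1)}$, so the walk reaches leaf $i$ with probability at least $2^{-d_i}$. By convexity, $2^{-\bar d}\le\frac1k\sum_i2^{-d_i}\le\frac1k$, that is, $\bar d\ge\log_2k$.
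\end{proof}

\section{Conclusion}
The running-time theorem of \citet{JGS15} follows from the fact that \cvAlg learns a data point once per step of a binary search for its chunk. This replaces the recurrence and the strengthened induction of the original proof, removes the assumption of equal chunks, and improves $\log_2(2k)$ to $\ceiling{\log_2k}$. For equal chunks, the same count shows that no method based only on copying and updating models can save as much as one pass over the data compared with \cvAlg.

\end{document}
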